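# Real and non-real solutions to the likelihood equations of discrete ancestral graph models

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a binary ancestral graph model with four variables, Drton and Garcia showed that the likelihood equations have 145 solutions, all of them real and exactly one a probability distribution. We determine how far this behaviour extends among the ancestral graphs that are chain graphs, a class containing all bi-directed graphs. For any numbers of levels, all solutions are real for all positive data if and only if the graph is Markov equivalent to a chain graph with complete components. Every other graph has non-real solutions on an open set of data. For the four-variable graph, we replace the number 145 by exact formulas for two two-parameter families of state spaces, and by bounds that hold for all state spaces and determine the rate of growth.

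Running title: Real solutions to likelihood equations

Key words: ancestral graph, bi-directed graph, chain graph, hyperplane arrangement, maximum likelihood degree

## 1 Introduction

Ancestral graphs describe the conditional independences that remain when some variables of a Bayesian network are hidden (Richardson & Spirtes, 2002). An important subclass consists of the multivariate regression chain graphs, which we simply call chain graphs. It contains all directed acyclic graphs and all bi-directed graphs. The discrete models of these graphs have polynomial parameterizations (Drton & Richardson, 2008a; Drton, 2009), so their likelihood equations are algebraic. The number of complex solutions for generic data is the maximum likelihood (ML) degree (Catanese *et al.*, 2006).

Drton & Garcia (n.d., Thm. 4) considered the binary model of the graph

$$1\to 2\leftrightarrow 3\leftarrow 4. \tag{1}$$

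They proved that for positive counts the likelihood has a unique local maximum, and that the likelihood equations have 145 solutions, all real. The number 145 was obtained by computer. They also observed that uniqueness persists for variables with more levels. Drton (2009, Thm. 13) extended uniqueness to all chain graphs with complete chain components, by showing that their conditional probabilities are linear in the parameters. By a theorem of Varchenko (1995), linearity also makes all solutions real.

Linearity is not necessary for real solutions in general, as the squared linear models of Friedman *et al.* (2025) show. To our knowledge, it has not been determined which graphs have only real solutions, and the ML degree of (1) has not been found beyond the binary case. Related counts concern other models, such as bivariate missing data (Hoşten & Sullivant, 2007) and marginal independence models given by simplicial complexes (Boege *et al.*, 2022).

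Our main result, Theorem 7, characterizes the chain graphs with only real solutions. They are exactly the graphs that are Markov equivalent to one with complete components, whatever the numbers of levels. Sufficiency rests on the results just quoted, and the new part is necessity. We construct non-real solutions for four small graphs and show that they persist in larger graphs and state spaces (Section 2). We then prove that these four graphs account for every failure (Section 3.2). Finally we count the solutions for (1), exactly when either the inner or the outer variables are binary, and asymptotically in general (Section 3.3). Section 4 lists what remains open.

## 2 Non-real solutions in chain graph models

### 2.1 Models and likelihood equations

The vertices of a chain graph $G$ are divided into ordered blocks. Edges within a block are bi-directed, and edges between blocks are directed towards the later block. The connected components of the bi-directed part are the *chain components*, and they can always serve as blocks. The variable $X_v$ has $m_v\ge2$ levels.

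For a block $\tau$, let $\mathrm{pre}(\tau)$ be the union of the earlier blocks. Consider complex arrays $q(x_\tau\mid x_{\mathrm{pre}(\tau)})$ that sum to one over $x_\tau$, and write $q_A$ for the margin on $A\subseteq\tau$. Let $\Theta_\tau$ be the set of such arrays for which

$$\begin{aligned}&q_A\text{ depends on }x_{\mathrm{pre}(\tau)}\text{ only through the parents of }A,\\ &q_{A\cup A'}=q_Aq_{A'}\ \text{ if }A,A'\subseteq\tau\text{ are disjoint and no edge joins them.}\end{aligned} \tag{2}$$

We use three known facts.

1. A positive distribution $p$ is globally Markov for $G$ if and only if it is a product of positive arrays from the sets $\Theta_\tau$ (Marchetti & Lupparelli, 2011, Thm. 1; Javidian & Valtorta, 2018, Thm. 18).
2. The set $\Theta_\tau$ is polynomially parameterized by an affine space. The coordinates are the entries of the margins $q_C$, for connected $C$, in which no variable of $C$ takes its reference level. If $\tau$ is complete, then the entries of $q$ are affine functions of these coordinates (Drton, 2009, Lemma 7 and Thm. 8). The argument is Möbius inversion and is valid over $\mathbb C$.
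3. Two chain graphs are Markov equivalent if and only if they have the same adjacencies and the same unshielded colliders (Wermuth & Sadeghi, 2012, Thm. 1).

More generally, let $\Theta$ be a complex affine space with real polynomials $f_1,\dots,f_N$ whose differentials span the cotangent space at every point of $U=\{f_1\cdots f_N\neq0\}$. A *solution* for the data $n$ is a critical point in $U$ of

$$\ell_n=\sum_j n_j\log f_j .$$

It is *non-degenerate* if the Hessian is invertible there. For a block, the $f_j$ are the entries of $q$. For a graph, $\Theta=\prod_\tau\Theta_\tau$ and the $f_j$ are the entries of $p$. On $U$ the factors $q$ are recovered from $p$ by summing and dividing, so we identify $U$ with a set of tables $p$.

The likelihood equations are linear in $n$ and have constant rank. Hence

$$\mathcal L=\{(\theta,n)\in U\times\mathbb C^N: d\ell_n(\theta)=0\}$$

is a vector bundle over $U$, and is irreducible of dimension $N$ (cf. Huh, 2013). A proper subvariety of $\mathcal L$ therefore projects into a hypersurface of $\mathbb C^N$. In other words, *generic data have no solutions in a given proper subvariety of $\mathcal L$*. Every non-empty open set of real data contains generic data.

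For blocks and graphs, $\sum_jf_j$ is constant. The uniform array is thus a solution for constant positive data, with Hessian a negative multiple of $\sum_j(df_j)^2$. This solution is non-degenerate, and so all solutions for generic data are non-degenerate.

We say that a model has *property* (N) if there is a non-empty open set of positive real data for which it has a non-real solution. By the implicit function theorem, one non-degenerate non-real solution for positive data suffices. Since data can be rescaled, (N) yields positive integer counts with a non-real solution. Repeating some of the $f_j$, or multiplying them by positive constants, does not affect (N).

Two further observations will be used repeatedly. First, *a graph has* (N) *if and only if one of its blocks has*. Indeed, its solutions are the tuples of solutions for the blocks, the Hessian is block diagonal, and for positive data each block has at least one solution, namely a maximizer over its positive arrays.

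Second, (N) *is invariant under Markov equivalence*. Equivalent graphs have the same positive distributions, and these are Zariski dense in both sets $U$. The two sets therefore share a dense open subset, which contains all solutions for generic data.

### 2.2 Passing from smaller to larger models

The first lemma combines the principle of symmetric criticality (Palais, 1979) with the irreducibility of $\mathcal L$.

**Lemma 1.** *Let $\Gamma$ be a group of permutations of the entries of $q$ that preserves $\Theta_\tau$. Suppose that its fixed set $\Theta_\tau^\Gamma$ is isomorphic over $\mathbb R$ to an affine space. If $\Theta_\tau^\Gamma$, with the entries of $q$ as its functions, has* (N), *then so has $\Theta_\tau$.*

*Proof.* Let $\bar n$ be the average of $n$ over $\Gamma$, so that $\ell_n=\ell_{\bar n}$ on the fixed set. At a fixed point, $d\ell_{\bar n}$ is an invariant covector. By averaging, it vanishes as soon as it vanishes on invariant tangent vectors, and these form the tangent space of the fixed set. Thus a solution $\theta$ for $n$ in $\Theta_\tau^\Gamma$ is a solution for $\bar n$ in $\Theta_\tau$.

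The Hessian determinant of $\ell_{\bar n}$ on $\Theta_\tau$, evaluated at $\theta$, is a regular function on the variety $\mathcal L$ of the fixed set. It is non-zero for the uniform array and constant data, hence non-zero for generic $n$. Choosing a generic $n$ in the open set given by (N), we obtain a non-degenerate non-real solution in $\Theta_\tau$. □

To *contract* an edge $v\leftrightarrow w$ of a block, we replace $v$ and $w$ by one vertex that inherits their parents and their neighbours in the block.

**Lemma 2.**

(a) *If an induced subgraph of $G$ has* (N) *for binary variables, then $G$ has* (N) *for all numbers of levels.*

(b) *If a binary block has* (N) *after contraction of an edge, the new variable being binary, then it has* (N).

*Proof.* (a) Let $\Gamma$ exchange two levels of one variable. The fixed arrays correspond to the arrays satisfying (2) with these two levels merged. If the variable lies in $\tau$, the merged entry is split into equal halves. If it lies in $\mathrm{pre}(\tau)$, the merged entry is repeated. By Lemma 1, (N) passes from the merged block to the original one. Reducing a variable to one level has the same effect on (2) as deleting its vertex. Hence each block of the binary induced subgraph arises from a block of $G$ by successive mergers.

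(b) Let $\Gamma$ flip $X_v$ and $X_w$ simultaneously. A fixed array is one half of an array $q'$ in which these two variables are replaced by their sum modulo 2. For sets containing both or neither of $v,w$, the conditions (2) on $q$ are those of the contracted block on $q'$. If $A$ contains $v$ but not $w$, then $q_A=q_{A\setminus\{v\}}/2$, and a set $A'$ as in (2) cannot contain $w$. The conditions involving such sets therefore follow from the others. The same holds with $v$ and $w$ exchanged, and Lemma 1 applies. □

The next lemma lets us work with tables in which many entries vanish. Letting some counts tend to zero is a known device in the study of ML degrees (Agostini *et al.*, 2023).

**Lemma 3.** *Let $\theta_0\in\Theta$ be non-real, let $Z=\{j:f_j(\theta_0)=0\}$, and let $u$ be non-negative data vanishing on $Z$. Suppose that*

1. *the differentials $df_j$, $j\in Z$, are independent at $\theta_0$;*
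2. *$\theta_0$ is a non-degenerate critical point of $\ell_u$ on $Y=\{f_j=0,\ j\in Z\}$;*
3. *the multipliers defined by $d\ell_u+\sum_{j\in Z}\lambda_j\,df_j=0$ at $\theta_0$ are all non-zero.*

*Then* (N) *holds.*

*Proof.* Consider the following equations in $(\theta,\lambda)$:

$$\sum_{j\notin Z}n_j\frac{df_j}{f_j}+\sum_{j\in Z}\lambda_j\,df_j=0,\qquad \lambda_jf_j=n_j\quad(j\in Z).$$

They hold at the given point for $n=u$. Let $(\dot\theta,\dot\lambda)$ be in the kernel of their Jacobian. By condition 3, $\dot\theta$ is tangent to $Y$. Condition 2 then gives $\dot\theta=0$, and condition 1 gives $\dot\lambda=0$. So for every $n$ near $u$ the equations have a solution with $\theta$ near $\theta_0$, and this $\theta$ is non-real. If $n$ is positive, then $f_j(\theta)\ne0$ and $\lambda_j=n_j/f_j(\theta)$ for $j\in Z$. Hence $\theta$ solves the likelihood equations. □

### 2.3 Four binary models

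Consider the following graphs.

- $G_1$ is the cycle $a\leftrightarrow b\leftrightarrow c\leftrightarrow z\leftrightarrow a$.
- $G_2$ consists of $a\leftrightarrow b\leftrightarrow c$ and $a\leftarrow z\to c$.
- $G_3$ is the path $i\to a\leftrightarrow b\leftrightarrow c\leftarrow j$.
- $G_4$ has a block $\{a,c,s,t\}$ with all bi-directed edges except $a\leftrightarrow c$, together with $a\leftarrow i\to t$ and $c\leftarrow j\to s$.

**Proposition 4.** *The binary models of $G_1,\dots,G_4$ have* (N).

*Proof.* In each case we treat the block containing $a$ and $c$. A joint table $P$ in which $X_a$ and $X_c$ are independent satisfies $P_{00}P_{11}=P_{01}P_{10}$. For $\gamma>1/4$, let $P^\gamma$ be the table in which both variables take level 1 with "probability" $\xi$, a non-real root of $\xi(1-\xi)=\gamma$. Then

$$P_{01}=P_{10}=\gamma,\qquad P_{00}=1-\xi-\gamma\notin\mathbb R,\qquad P_{11}=\xi-\gamma\notin\mathbb R .$$

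The Jacobian of $(P_{01},P_{10})$ with respect to the two marginal probabilities is $2\xi-1\neq0$. So $P_{01}$ and $P_{10}$ are local coordinates at $P^\gamma$. In particular,

$$h=\log\{P_{00}P_{11}(P_{00}+P_{11})\}=\log\{P_{01}P_{10}(1-P_{01}-P_{10})\}$$

has a non-degenerate critical point at $P^{1/3}$.

*The graphs $G_2$ and $G_3$.* For $G_2$, let $\Gamma$ be generated by flipping $X_a$ when $X_z=1$ and by flipping $X_c$ when $X_z=1$. For $G_3$, flip $X_a$ when $X_i=1$ and flip $X_c$ when $X_j=1$. These maps preserve (2), because each flip depends only on a parent of the flipped variable.

A fixed array is determined by its table $p(x_a,x_b,x_c)$ at parent values zero. This table is arbitrary, subject to having total one and an $(a,c)$-margin $P$ that is a product. Up to constant factors, the other entries of the array are those of the $b$-margin of $p$ and, for $G_3$, of its $(a,b)$- and $(b,c)$-margins.

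As coordinates take $P$ and the four entries of $p$ with $x_b\not\equiv x_a+x_c \pmod 2$. Let $\theta_0$ be the point at which these four entries vanish and $P=P^{1/3}$. No other entry of the array vanishes there. Put

$$\ell_u=\log p(0,0,0)+\log p(1,0,1)+\log p(X_b=0).$$

On $Y$ this equals $h$. Its derivatives at $\theta_0$ with respect to the four vanishing entries are

$$3,\quad 3,\quad -3-1/P_{00},\quad -3-1/P_{11}.$$

None is zero, so Lemmas 3 and 1 apply.

*The graph $G_4$.* Write the levels of $X_s$ and $X_t$ as $\pm$. Let $\Gamma$ be generated by the simultaneous flip of $X_i,X_s$ and the simultaneous flip of $X_j,X_t$. A fixed array is determined by its table $p(x_a,x_c,x_s,x_t)$ at parent values zero. The conditions (2) say that its $(a,c)$-margin $P$ is a product and that, for all $x_a$ and $x_c$,

$$p(x_c,X_s=+)=p(x_c,X_s=-),\qquad p(x_a,X_t=+)=p(x_a,X_t=-). \tag{3}$$

Let $Z$ consist of the six cells with $x_a=x_c$ and $(x_s,x_t)\ne(+,+)$, and the two cells with $x_a\ne x_c$ and $(x_s,x_t)=(+,+)$. Then $P$ and the entries in $Z$ are coordinates. Indeed, they determine the two $2\times2$ subtables with $x_a=x_c$. Equations (3) give the margins of the other two subtables, and one entry completes each of them.

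On $Y$ we have $p(0,0,+,+)=P_{00}$ and $p(1,1,+,+)=P_{11}$, and

$$p(1,0,-,-)=p(0,1,-,-)=(P_{00}+P_{11})/2 .$$

The four remaining entries are $(P_{10}-P_{00})/2$, $(P_{10}-P_{11})/2$, $(P_{01}-P_{00})/2$ and $(P_{01}-P_{11})/2$. None of these eight entries vanishes at the point $\theta_0\in Y$ with $P=P^{1/3}$. Put

$$\ell_u=\log p(0,0,+,+)+\log p(1,1,+,+)+\tfrac12\log p(1,0,-,-)+\tfrac12\log p(0,1,-,-).$$

On $Y$ this equals $h$ up to a constant. At $\theta_0$, its derivative with respect to an entry in $Z$ with $x_a\neq x_c$ is 3. For an entry in $Z$ with $x_a=x_c$, the derivative is $-1/P_{00}$ or $-1/P_{11}$ plus a real number, and so is non-zero. Lemmas 3 and 1 apply again.

*The graph $G_1$.* Write $p$ as a $4\times4$ matrix. Its rows are indexed by $(x_a,x_c)=00,11,01,10$ and its columns by $(x_b,x_z)=00,01,11,10$. The model requires that the row sums $P$ and the column sums $Q$ be products. Let $\beta$ and $\zeta$ be the probabilities of $X_b=0$ and $X_z=0$. Let $Y$ consist of the matrices

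$$\begin{pmatrix}P_{00}&0&0&0\\P_{11}&0&0&0\\0&Q_{01}&P_{01}-Q_{01}&0\\0&0&P_{10}-Q_{10}&Q_{10}\end{pmatrix},\qquad P_{00}+P_{11}=\beta\zeta .$$

Let $\theta_0$ be given by $P=P^{4/9}$ and $\beta=\zeta=1/3$. Exactly the ten displayed zeros vanish at $\theta_0$.

The six non-zero cells and the cell $(01,00)$ form a spanning tree on the rows and columns. Thus $P,\beta,\zeta$ and the other nine entries are coordinates. When those nine entries vanish, the entry $(01,00)$ equals $\beta\zeta-P_{00}-P_{11}$, whose derivative in $\beta$ is non-zero. This proves condition 1 of Lemma 3.

Give weight 2 to the cells $(00,00)$ and $(11,00)$, and weight 1 to $(01,01)$ and $(10,10)$. In the local coordinates $\beta,\zeta$ and $\eta=P_{01}-P_{10}$ on $Y$,

$$\ell_u=2\log\{(1-\beta\zeta)^2-\eta^2\}+\log\{\beta(1-\beta)\zeta(1-\zeta)\}+\text{const}.$$

At $(1/3,1/3,0)$ the gradient vanishes and the Hessian is

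$$-\frac1{16}\begin{pmatrix}189&81&0\\81&189&0\\0&0&81\end{pmatrix}.$$

This proves condition 2.

For condition 3, let $r$ be the matrix with entries $u/p$ outside $Z$ and $\lambda$ on $Z$. It annihilates the tangent space of the model, which contains all matrices with zero margins. Hence any two rows of $r$ differ by a constant. Its entries at $(01,11)$ and $(10,11)$ are 0, and those at $(01,01)$ and $(10,10)$ are $9/2$. So the last two rows both equal $(g,9/2,0,9/2)$ for some $g$. Varying $\beta$ with $P$ and $\zeta$ fixed gives $g/3+3-3/2=0$, that is, $g=-9/2$. The first two rows begin with $2/P_{00}$ and $2/P_{11}$, so all their entries are non-real. Thus $r$ has no zero in $Z$. □

**Example 5.** Here is an explicit instance for the bi-directed path on $1,\dots,5$, which is Markov equivalent to $G_3$. Code the levels as $\pm1$, and put $y_1=x_1x_2$, $y_2=x_2x_3x_4$ and $y_3=x_4x_5$. Let the count in a cell be 221 if $y_1=y_2=y_3$, be 49 if $y_1=y_3\ne y_2$, and be 33 if $y_1\neq y_3$. Then

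$$p=\{(1+\alpha y_1)(1+\alpha y_3)-\tfrac32\alpha y_2\}/32,\qquad \alpha^2=-1/8,$$

is a non-real solution. To check this, use the group of sign changes preserving $y_1,y_2,y_3$. The tangent space of its fixed set at $p$ is spanned by $y_2$, $y_1(1+\alpha y_3)$ and $y_3(1+\alpha y_1)$. The ratio $n/p$ is proportional to $\omega\bar p$, where $\omega=13$ if $y_1=y_2=y_3$ and $\omega=1$ otherwise. This ratio annihilates the three vectors. □

## 3 Likelihood inference in chain graph models

### 3.1 Complete blocks

Complete blocks are covered by the following known result, whose short proof we recall. A *region* is a connected component of the set of real points at which no $f_j$ vanishes.

**Proposition 6 (Varchenko, 1995; Catanese et al., 2006, Thm. 13).** *Let the $f_j$ be real affine functions whose linear parts span, and let $n$ be positive. Then all solutions are real and non-degenerate. There is one in each bounded region and there are no others.*

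*Proof.* At a solution $\theta$, the derivative in the direction $\bar\theta-\theta$ is $\sum_j n_j(\overline{f_j(\theta)}/f_j(\theta)-1)=0$. The ratios have modulus one, so they all equal one, and $\theta$ is real. On each region, $\sum_j n_j\log|f_j|$ has negative definite Hessian. It attains a maximum on a bounded region. In an unbounded region, it has positive derivative at every point in a direction of recession. □

### 3.2 Graphs with only real solutions

Let $B(v)$ consist of $v$, its parents and its bi-directed neighbours. Define an auxiliary directed graph by drawing an arc

$$v\Rightarrow w\quad\text{if}\quad v\leftrightarrow w\ \text{ and }\ B(w)\not\subseteq B(v).$$

We call its strongly connected components the *classes* of $G$. Each class lies within a block, and the classes can be computed in polynomial time. The idea of removing arrowheads when one such neighbourhood contains another appears in Drton & Richardson (2008b); see also Sonntag & Peña (2015).

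**Theorem 7.** *Let $G$ be a chain graph, and fix any numbers of levels $m_v\geq2$. The following are equivalent.*

(i) *For all positive counts, all solutions to the likelihood equations are real.*

(ii) *$G$ is Markov equivalent to a chain graph with complete chain components.*

(iii) *Every class of $G$ is complete.*

*If these conditions hold, then for all positive data the solutions are non-degenerate and their number is the ML degree. Exactly one of them is a probability distribution, and it is the unique local maximum of the likelihood. If the conditions fail, then there are non-real solutions for a non-empty open set of positive data.*

*Proof.* Assume (iii). Order the classes within each block so that no arc leads to an earlier class. Form $G'$ by replacing $w\leftrightarrow v$ with $w\to v$ whenever the class of $w$ precedes that of $v$. For such an edge there is no arc $v\Rightarrow w$, so $B(w)\subseteq B(v)$. Every collider at $w$ that uses this edge is therefore shielded. Hence $G'$ is Markov equivalent to $G$. Its chain components are the classes, which proves (ii).

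By Proposition 6, $G'$ has the same number $d$ of solutions for all positive data, and they are real and non-degenerate. Exactly one is positive, since the positive arrays form one bounded region in each block, and this solution is the unique local maximum. Positive data are Zariski dense, so $d$ is also the number of solutions for generic complex data.

Multiplying the factors of $G'$ within each block of $G$ identifies the set $U$ of $G'$ with a dense open subset of the set $U$ of $G$. We must exclude solutions outside this subset. Let $p$ be a solution for $G$ with positive data $n$. Since $\mathcal L$ is irreducible, $(p,n)$ is a limit of pairs $(p',n')$ in which $n'$ is generic and $p'$ is a solution for $G'$. For $n'$ near $n$, the $d$ solutions for $G'$ are the continuations of its $d$ non-degenerate solutions for $n$. So $p$ is one of the latter. This proves (i) and the assertions that accompany it.

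Now let $R$ be a class that is not complete. We show that $G$ has (N). This excludes (i). It also excludes (ii), by Proposition 6 and the invariance of (N) under Markov equivalence. By Lemma 2(a), it suffices to find a binary induced subgraph with (N).

Let $\tau$ be the block containing $R$. Choose two non-adjacent vertices of $R$ and an inclusion-minimal set $S\subset R$ separating them in the subgraph induced by $R$. Let $C$ and $C'$ be their components in $R\setminus S$. By minimality, each vertex of $S$ has a neighbour in $C$ and a neighbour in $C'$. As $R$ is strongly connected, there are arcs

$$s\Rightarrow a,\qquad t\Rightarrow c,\qquad\text{with } s,t\in S,\ a\in C,\ c\in C'.$$

The vertices $a$ and $c$ are not adjacent. Choose $i\in B(a)\setminus B(s)$ and $j\in B(c)\setminus B(t)$. Each of $i,j$ lies in $\tau$ or in an earlier block. So it is adjacent to another vertex $v\in\tau$ if and only if it belongs to $B(v)$.

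*Case 1: the arcs can be chosen with $s=t$.* Call this vertex $b$. Neither $i$ nor $j$ is adjacent to $b$, and both lie outside $\{a,b,c\}$. If $i\in B(c)$, then $\{a,b,c,i\}$ induces $G_1$ or $G_2$. The case $j\in B(a)$ is symmetric. Otherwise $i\ne j$, and we consider the subgraph induced by $\{i,a,b,c,j\}$.

- If $i$ and $j$ are not adjacent, this subgraph is Markov equivalent to $G_3$.
- If both lie outside $\tau$, its block $\{a,b,c\}$ has the same conditions (2) as in $G_3$.
- In the remaining case we may assume by symmetry that $i\in\tau$ and $j\in B(i)$. Contracting $i\leftrightarrow a$ then gives $G_1$ or $G_2$.

In each case Proposition 4 and Lemma 2 give (N).

*Case 2: no vertex of $S$ has arcs into both $C$ and $C'$.* Then $s\neq t$, and every neighbour $w\in C'$ of $s$ satisfies $B(w)\subseteq B(s)$. There is such a neighbour and $C'$ is connected, so every vertex of $C'$ is a neighbour of $s$. The same argument applies to $t$ and $C$. Hence

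$$B(c)\subseteq B(s),\qquad B(a)\subseteq B(t).$$

In particular $t\in B(s)$, so all pairs in $\{a,c,s,t\}$ other than $a,c$ are adjacent. Among these four vertices, $i$ is adjacent exactly to $a$ and $t$, and $j$ exactly to $c$ and $s$. The six vertices are distinct.

- If $i$ and $j$ are not adjacent, the subgraph induced by the six vertices is Markov equivalent to $G_4$.
- If both lie outside $\tau$, its block $\{a,c,s,t\}$ has the same conditions (2) as in $G_4$.
- In the remaining case we may assume by symmetry that $i\in\tau$ and $j\in B(i)$. Then $i\leftrightarrow a\leftrightarrow s$ is an induced path, and $j$ belongs to $B(i)$ and $B(s)$ but not to $B(a)$. So $\{i,a,s,j\}$ induces $G_1$ or $G_2$.

Again (N) follows. □

**Corollary 8.** *For any numbers of levels, a bi-directed graph has only real solutions for all positive counts if and only if it has none of the following induced subgraphs: the cycle on four vertices, the cycle on five vertices, the path on five vertices, and $G_4$ with all edges made bi-directed.*

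*Proof.* When all edges are bi-directed, these are the induced subgraphs found in Cases 1 and 2. Conversely, each of them has (N): the five-cycle contracts to $G_1$, and the others are Markov equivalent to $G_1$, $G_3$ and $G_4$. □

The bi-directed path on four vertices is Markov equivalent to (1). It is thus the longest bi-directed path with only real solutions.

### 3.3 The number of solutions for four variables

Let $d(I,J,K,L)$ be the ML degree of (1) when $X_1,X_2,X_3,X_4$ have $I,J,K,L\geq2$ levels. By Theorem 7, it is the number of solutions for every positive data table. Define formal power series $F_\gamma$ and numbers $c_{ab}$ by

$$F_\gamma(x,y)=\sum_{a,b\geq0}\gamma^{ab}\frac{x^ay^b}{a!\,b!},\qquad \sum_{a,b\ge0}3^{-ab}c_{ab}\frac{x^ay^b}{a!\,b!}=\frac{F_{1/3}(x,y)}{F_{2/3}(2x,2y)} .$$

We write $S(J,k)$ for the Stirling numbers of the second kind.

**Theorem 9.**

(a) *If $X_2$ and $X_3$ are binary, then*

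$$d(I,2,2,L)=(-1)^{I+L}\sum_{a=0}^I\sum_{b=0}^L\binom Ia\binom Lb\,2^{(I-a)(b+1)+(L-b)(a+1)}\,c_{ab}.$$

(b) *If $X_1$ and $X_4$ are binary, then $d(2,J,K,2)$ is $(J!\,K!)^2$ times the coefficient of $x_1^Jx_2^Kx_3^Jx_4^K$ in*

$$\Lambda=\frac{E-\sqrt{E^2-4W}}2,\qquad E=e^{x_1+x_3}+e^{x_2+x_4}-1,\qquad W=\prod_{\nu=1}^4(e^{x_\nu}-1).$$

(c) *In general, put $D=I(J-1)+L(K-1)$ and $\kappa=\sum_{k=1}^J(-1)^{J-k}(k-1)!\,S(J,k)\,k^K$. Then*

$$\kappa^{(I-1)(L-1)}\le d(I,J,K,L)\le\kappa^{IL}\{e\,2^{J+K}\min(I,L)\}^{D}.$$

*In particular, for fixed $J$ and $K$, $d(I,J,K,L)^{1/(IL)}\to\kappa$ as $\min(I,L)\to\infty$.*

*Proof.* The blocks $\{1\}$ and $\{4\}$ have one solution each. The space $\Theta$ of the block $\{2,3\}$ consists of families of $J\times K$ tables $q(\cdot,\cdot\mid i,l)$ with total one, whose row sums $\sigma_i$ depend only on $i$ and whose column sums $\rho_l$ depend only on $l$. By Proposition 6 we must count its bounded regions.

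We use the finite field method. Let $\mathcal A$ be a list of non-zero rational affine functions on a space of dimension $m$. For large primes $t$, the number of points over $\mathbb F_t$ at which none of them vanishes is a polynomial $\chi(t)$ (Athanasiadis, 1996). Put $\delta(\mathcal A)=(-1)^m\chi(1)$. If the linear parts span, then $\delta(\mathcal A)$ is the number of bounded regions. In every case $|\delta(\mathcal A)|$ is at most the number of regions (Zaslavsky, 1975).

(a) Identify $\sigma_i$ and $\rho_l$ with their first coordinates. Given the margins, the table $(i,l)$ has one free entry, which must avoid the set $\{0,\sigma_i,\rho_l,\sigma_i+\rho_l-1\}$. If this set has $\nu_{il}$ elements, then

$$\chi(t)=\sum_{\sigma,\rho}\prod_{i,l}(t-\nu_{il}).$$

The involution $x\mapsto1-x$ divides $\mathbb F_t$ into the orbits $\{0,1\}$, $\{1/2\}$ and $g=(t-3)/2$ further pairs. The number $\nu_{il}-1$ equals

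- 1, if $\sigma_i$ and $\rho_l$ both lie in $\{0,1\}$ or both equal $1/2$;
- 2, if exactly one of them lies in $\{0,1\}$ or both lie in the same further pair;
- 3, otherwise.

The number of margins producing a given array $(\nu_{il})$ is a polynomial in $g$. The dimension of $\Theta$ is $IL+I+L$. Hence $(-1)^{I+L}d$ is the value at $g=-1$ of the polynomial $\sum_{\sigma,\rho}\prod_{i,l}(\nu_{il}-1)$.

Choose the $a$ row margins and $b$ column margins that lie outside $\{0,1\}$. The other margins can be assigned in $2^{I-a+L-b}$ ways, and the tables involving them contribute the factor $2^{(I-a)b+(L-b)a}$. Distributing the chosen margins among the remaining orbits contributes $3^{ab}a!\,b!$ times the coefficient of $x^ay^b$ in $F_{1/3}(x,y)F_{2/3}(2x,2y)^g$. At $g=-1$ this is $c_{ab}$, which proves (a).

(b) Let $\Theta^*$ be the affine space of arrays $r$ such that $\sum rq=1$ for all $q\in\Theta$, the sum running over all entries. Since $0\notin\Theta$, we have $\Theta^{**}=\Theta$. For positive data with total one, $q\in\Theta$ is a solution if and only if $n/q\in\Theta^*$. Thus $q\mapsto n/q$ is a bijection between the solutions in $\Theta$ and those in $\Theta^*$. By Proposition 6 we may count the bounded regions of $\Theta^*$.

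For $i,l\in\{0,1\}$, the linear equations defining $\Theta$ show that $\Theta^*$ consists of the arrays

$$r(j,k\mid i,l)=1_{\{i=l=0\}}+(-1)^{i+l}(y_{ij}-z_{lk}).$$

Here $(y,z)$ is determined up to a common shift, so $\Theta^*$ has the odd dimension $2J+2K-1$. If $\chi$ is its counting polynomial, then $t\chi(t)$ counts the $(y,z)$ over $\mathbb F_t$ such that, for all $j$ and $k$,

$$y_{0j}\ne z_{1k},\qquad z_{1k}\neq y_{1j},\qquad y_{1j}\ne z_{0k},\qquad z_{0k}\ne y_{0j}+1 .$$

Take four copies of $\mathbb F_t$, for the values of $y_{0\cdot},z_{1\cdot},y_{1\cdot},z_{0\cdot}$ in this order. The forbidden pairs of values form a single cycle of length $4t$. We are counting placements of $J,K,J,K$ labelled objects in the four copies such that no two adjacent vertices of this cycle are occupied. An occupied vertex in copy $\nu$ has exponential generating function $e^{x_\nu}-1$. The exponential generating function of the placements is therefore $\operatorname{tr}T^t$, where

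$$T=\prod_{\nu=1}^4\begin{pmatrix}1&e^{x_\nu}-1\\1&0\end{pmatrix}.$$

This matrix has trace $E$ and determinant $W$, so its eigenvalues are $\Lambda$ and $E-\Lambda$. The series $\Lambda$ has no constant term, so for large $t$ only $(E-\Lambda)^t$ contributes to the required coefficient. That contribution is a polynomial in $t$, because $E-\Lambda$ has constant term one. We may thus set $t=1$. No monomial of $E$ involves all four variables, so $d=-\chi(1)$ is the stated multiple of the coefficient of $\Lambda$.

(c) We remove the tables one at a time. Let $\mathcal B$ be a list of non-zero rational affine functions on the space of all margins and some of the tables. Let $\mathcal A$ arise by adding another table $(i,l)$ to the space and its entries to the list. We claim that

$$\delta(\mathcal A)=\sum_{\nu=1}^{\kappa}\delta(\mathcal B\cup\mathcal C_\nu), \tag{4}$$

where every function in $\mathcal C_\nu$ is a partial sum of $\sigma_i$ minus a partial sum of $\rho_l$, and is not identically zero.

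The tables with given margins form a translate of the cycle space of the complete bipartite graph on $J+K$ vertices. On this space the entries represent the cographic matroid. In the point count, repeatedly apply the identity $1_{\{f\ne0\}}=1-1_{\{f=0\}}$ to an entry $f$ that is not yet determined by the margins and the entries already set to zero. If such an $f$ can vary while all other functions still in the list stay fixed, then that term has a factor $t-1$ and is discarded.

This is the deletion–contraction recursion for the Tutte polynomial of the cographic matroid at $(0,1)$. The number of surviving terms is therefore the Tutte polynomial of the bipartite graph at $(1,0)$. This is the absolute value of the linear coefficient of its chromatic polynomial

$$\sum_kS(J,k)\,x(x-1)\cdots(x-k+1)(x-k)^K,$$

and so equals $\kappa$.

In a surviving term, the entries set to zero form the complement of a spanning tree. The sign of the term is $(-1)^{(J-1)(K-1)}$, which matches the drop in dimension. Each entry still in the list is an edge of the tree. Up to sign, it equals the sum of the row margins minus the sum of the column margins on one side of the cut defined by that edge. This side is a non-empty proper set of vertices, so the function is not identically zero. This proves (4).

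For the lower bound, start with the $I+L-1$ tables for which $i$ or $l$ is the first level. Their entries determine all margins, and their positive region is bounded. Adding hyperplanes cannot decrease the number of bounded regions. By (4), each of the other $(I-1)(L-1)$ tables thus multiplies that number by at least $\kappa$.

For the upper bound, apply (4) to all $IL$ tables. This gives $\kappa^{IL}$ terms, each involving at most $H=2^{J+K}IL$ hyperplanes in the $D$-dimensional space of margins. Such an arrangement has at most $\sum_{k\le D}\binom Hk\le(eH/D)^D$ regions. The bound follows because $D\ge\max(I,L)$. Taking logarithms in both bounds and dividing by $IL$ gives the limit. □

**Example 10.** Expansion in $x$ gives

$$c_{0b}=(-1)^b,\qquad c_{1b}=-(-5)^b,\qquad c_{2b}=4(-21)^b-4(-19)^b+(-17)^b.$$

Part (a) then yields

$$d(2,2,2,L)=4\cdot13^L-4\cdot11^L+9^L-4\cdot6^L+4\cdot2^L .$$

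For $L=2$ this is the number 145 of Drton and Garcia. For $L=3$ and $L=4$ it is 3361 and 57121. Part (a) also gives $d(3,2,2,3)=627829$. Part (b) gives 145 again, and $d(2,2,3,2)=3073$ and $d(2,3,3,2)=456913$. The growth rate $\kappa$ is 3, 7 and 31 for $(J,K)=(2,2)$, $(2,3)$ and $(3,3)$. □

## 4 Conclusion

Within the class of chain graphs, the behaviour found by Drton and Garcia occurs precisely for the graphs that are Markov equivalent to one with complete components. The criterion does not depend on the numbers of levels, and every failure is witnessed by an induced subgraph with at most six vertices.

Theorem 7 does not determine the number of local maxima for the other graphs, since non-real solutions do not by themselves imply multimodality. It also leaves open the ancestral graphs that are not chain graphs. For those graphs Markov equivalence involves discriminating paths, and further obstructions may occur. Finally, we have no exact formula for $d(I,J,K,L)$ when all four arguments are arbitrary.

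## References

Agostini, D., Brysiewicz, T., Fevola, C., Kühne, L., Sturmfels, B. & Telen, S. (2023). Likelihood degenerations. *Adv. Math.* **414**, 108863.

Athanasiadis, C. A. (1996). Characteristic polynomials of subspace arrangements and finite fields. *Adv. Math.* **122**, 193–233.

Boege, T., Petrović, S. & Sturmfels, B. (2022). Marginal independence models. In *Proceedings of ISSAC 2022*. ACM, New York.

Catanese, F., Hoşten, S., Khetan, A. & Sturmfels, B. (2006). The maximum likelihood degree. *Amer. J. Math.* **128**, 671–697.

Drton, M. (2009). Discrete chain graph models. *Bernoulli* **15**, 736–753.

Drton, M. & Garcia, L. D. (n.d.). A comparison of a Gaussian and a binary ancestral graph model. Manuscript.

Drton, M. & Richardson, T. S. (2008a). Binary models for marginal independence. *J. Roy. Statist. Soc. Ser. B* **70**, 287–309.

Drton, M. & Richardson, T. S. (2008b). Graphical methods for efficient likelihood inference in Gaussian covariance models. *J. Mach. Learn. Res.* **9**, 893–914.

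Friedman, H., Sturmfels, B. & Wiesmann, M. (2025). Squared linear models. `arXiv:2505.19351`.

Hoşten, S. & Sullivant, S. (2007). The algebraic complexity of maximum likelihood estimation for bivariate missing data. `arXiv:0709.0935`.

Huh, J. (2013). The maximum likelihood degree of a very affine variety. *Compos. Math.* **149**, 1245–1266.

Javidian, M. A. & Valtorta, M. (2018). On the properties of MVR chain graphs. `arXiv:1803.04262`.

Marchetti, G. M. & Lupparelli, M. (2011). Chain graph models of multivariate regression type for categorical data. *Bernoulli* **17**, 827–844.

Palais, R. S. (1979). The principle of symmetric criticality. *Comm. Math. Phys.* **69**, 19–30.

Richardson, T. S. & Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* **30**, 962–1030.

Sonntag, D. & Peña, J. M. (2015). Chain graph interpretations and their relations revisited. *Internat. J. Approx. Reason.* **58**, 39–56.

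Varchenko, A. (1995). Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Math.* **97**, 385–401.

Wermuth, N. & Sadeghi, K. (2012). Sequences of regressions and their independences. *TEST* **21**, 215–252.

Zaslavsky, T. (1975). Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.* **154**.
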